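# Fair Allocation from Projected Private Counts: When the Bias Cannot Be Undone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private counts are often projected so that they are non-negative and add up to a public total. Zhu, Fioretto, and Van Hentenryck (2022) showed that this step is unfair and proposed a remedy that needs the raw noisy counts. This paper asks how fair an allocation can be when only the projected counts are available. It considers $n$ real-valued counts whose total is $N$ times the noise scale, proportional allocations with bounded weights, and the worst-case disparity among biases. With raw counts, the disparity can be made to vanish once $N\gg\sqrt n$. With projected Laplace counts, this requires $N\gg n$, and for $N$ polynomial in $n$ no correction improves the worst-case order of using the release as it is. With projected Gaussian counts, the threshold is $N=n^{\pi^2/(\pi^2+2)+o(1)}\approx n^{0.83}$, and an explicit mechanism attains it. The lower bounds cover all downstream mechanisms. They hold for two equal districts and for the Title I formula with two distinct weights. They also hold for integer counts, under mild lower bounds on the noise scale.

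## 1 Introduction

Statistical agencies protect population counts with differential privacy (DP), and the published counts determine how public funds are shared. Noisy counts may be negative and may contradict known totals, so they are commonly projected onto the feasible set before publication. Zhu et al. (2022) proved that the projection biases small and large entities differently. They also proposed the *projection onto simplex* (PoS) mechanism, which starts from the raw noisy counts and restores feasibility only after the allocation is computed. They concluded that agencies should publish raw counts.

That conclusion rests on a comparison of particular mechanisms. However, a biased release need not be uninformative. A user who knows the noise distribution and the projection could try to invert their combined effect. If this always worked, the projected release would suffice for fair allocation.

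*This paper determines when such a correction exists.* Let $n$ be the number of counts and $N$ their total divided by the noise scale. The table gives the size of $N$ at which vanishing worst-case unfairness becomes possible.

| Data available downstream | Critical size of $N$ | Result |
|---|---|---|
| Raw counts, either noise | $n^{1/2}$ | Proposition 1 |
| Projected Gaussian counts | $n^{\pi^2/(\pi^2+2)+o(1)}$ | Theorem 2 |
| Projected Laplace counts | $n$ | Theorem 1 |

The first row is a routine benchmark. The other two are the contributions.

1. Under Laplace noise, the bias is irreversible. Take $N=n$ and the Title I formula of Zhu et al., with two distinct weights each used by half of the entities. Every mechanism that sees only the projected counts has worst-case unfairness $\Omega(1)$, on the scale of the entire budget. PoS on the raw counts has $O(n^{-1/2})$.
2. Under Gaussian noise, there is a phase transition. Let $N=n^{\beta}$ with $\beta>0$ fixed. If $\beta>\pi^2/(\pi^2+2)$, a new mechanism has polynomially small unfairness for every proportional allocation with bounded weights. If $\beta<\pi^2/(\pi^2+2)$, no mechanism for dividing a budget between two equal districts is asymptotically fairer than one that ignores the data.

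Sections 2 to 5 give the related work, the setting, and the benchmark. Sections 6 and 7 present the two contributions, and Section 8 gives two extensions. Appendix A contains complete proofs.

## 2 Related Work

Pujol et al. (2020) observed that privacy noise affects allocations unevenly, and Tran et al. (2021) formalized the effect. Zhu et al. (2021, 2022) bounded the bias of projections. McGlinchey and Mason (2020) showed that non-negative post-processing of the Laplace mechanism must be biased. Abowd et al. (2021) proved accuracy lower bounds for all private mechanisms that output microdata. These results concern values read directly from a feasible release and leave open whether a later correction is possible.

Calmon et al. (2025) and Hillebrand et al. (2026) construct unbiased estimators from raw Laplace measurements. Dwork et al. (2021) and McCartan et al. (2023) argue that census users need the raw measurements. The closest formal result is by Seeman et al. (2022). They show that inference from post-processed data is never better than inference from the unprocessed data, and is strictly worse for certain tests. *The present paper quantifies this loss for the projection onto the simplex: it is polynomial in $n$, and the critical exponents are determined exactly.*

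Several proof ideas come from elsewhere. Lower bounds from two matched priors obtained by duality follow Lepski et al. (1999) and Polyanskiy and Wu (2019). Polyanskiy et al. (2017) treat such dual problems by complex analysis. Analytic functions of prescribed modulus are classical (Koosis, 1988) and serve a similar purpose in the control of the heat equation (Miller, 2004).

## 3 Preliminaries: Differential Privacy

Two datasets with the same total are neighbors if one is obtained from the other by moving one unit between two counts.

**Definition 1** (Dwork et al., 2006; Dwork and Roth, 2014). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(x)\in O]\le e^\epsilon\Pr[\mathcal M(x')\in O]+\delta$ for all neighbors $x,x'$ and all events $O$.

This paper considers noisy data $\tilde x=x+\eta$ with independent noise coordinates. Laplace noise of scale $\lambda=2/\epsilon$ gives $(\epsilon,0)$-DP. For $\epsilon<1$, Gaussian noise of standard deviation $\sigma>2\sqrt{\ln(1.25/\delta)}/\epsilon$ gives $(\epsilon,\delta)$-DP. The results below are stated in terms of $\lambda$ and $\sigma$.

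The standard normal density and distribution function are $\varphi$ and $\Phi$. Also, $u_+=\max\{u,0\}$ and $u\vee\theta=\max\{u,\theta\}$, both taken coordinatewise on vectors.

## 4 Settings and Goals

A dataset lists the counts of $n$ cells and belongs to
$$\mathcal K=\Big\{x\in\mathbb R^n:\ x\ge0,\ \sum_i x_i=C\Big\},$$
where $C>0$ is public. Put $N=C/\lambda$ or $N=C/\sigma$, according to the noise. The *projected release* $y$ is the Euclidean projection of $\tilde x$ onto $\mathcal K$. Zhu et al. (2022) denote it by $\pi_{S+}(\tilde x)$.

An *allocation problem* consists of a partition of the cells into districts $D_1,\dots,D_J$ and weights $a_i\in[1,A]$, where $A$ is a constant. District $j$ is entitled to the share
$$P_j(x)=\frac{\sum_{i\in D_j}a_ix_i}{\sum_{i=1}^n a_ix_i}.$$

A *downstream mechanism* $\psi$ maps a release to a probability vector of length $J$. It may be randomized and may depend on $n$, $C$, $P$, and the noise distribution. As in Zhu et al., its *unfairness* at $x$ is
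$$\max_j\mathcal B_j-\min_j\mathcal B_j,\qquad\text{where }\mathcal B=\mathbb E[\psi]-P(x).$$

**Definition 2** (Optimal unfairness). The quantity $\alpha_{\rm proj}(P)$ is the infimum, over downstream mechanisms applied to $y$, of the supremum of their unfairness over $x\in\mathcal K$. The quantity $\alpha_{\rm raw}(P)$ is defined in the same way for mechanisms applied to $\tilde x$.

Both quantities are unchanged when the counts and the noise are multiplied by a common factor. The first lemma describes what the projection discards.

**Lemma 1.** There is a unique $\tau$ with $\sum_i(\tilde x_i-\tau)_+=C$. It satisfies $y_i=(\tilde x_i-\tau)_+$ and $|\tau|\le\|\eta\|_\infty$. If $\sum_i(\tilde x_i-\theta)_+\ge C$, then $\tau\ge\theta$, and replacing $\tilde x$ by $\tilde x\vee\theta$ changes neither $\tau$ nor $y$.

Lower bounds therefore reduce to a question about the censored vector $\tilde x\vee\theta$.

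**Lemma 2.** Fix $\theta$ and two distributions $\Pi_1,\Pi_2$ on $\mathcal K$. Let $Q_1,Q_2$ be the resulting laws of $\tilde x\vee\theta$, and put
$$\Gamma=\big|\mathbb E_{\Pi_1}P_1-\mathbb E_{\Pi_2}P_1\big|-\mathrm{TV}(Q_1,Q_2)-\Pr\nolimits_{\Pi_1}\Big[\sum_i(\tilde x_i-\theta)_+<C\Big].$$
Every mechanism applied to $y$ has worst-case unfairness at least $\Gamma/2$ on the supports of $\Pi_1$ and $\Pi_2$. If $J=2$, the bound is $\Gamma$.

For upper bounds, let $\hat x\in\mathbb R^n$ estimate $x$. Define $\mathrm{PoS}(\hat x)$ as the projection of $P(\hat x)$ onto the probability simplex, or as any fixed allocation if $\sum_i a_i\hat x_i=0$. Let $\mathrm{err}(\hat x)$ be the largest value of $|\sum_{i\in D}a_i(\hat x_i-x_i)|$ over $D\in\{D_1,\dots,D_J,[n]\}$.

**Lemma 3.** The unfairness of $\mathrm{PoS}(\hat x)$ is at most $2\,\mathbb E\min\{1,\,8\,\mathrm{err}(\hat x)/C\}$.

## 5 Motivating Applications

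The lower bounds use two problems. In both, $n$ is even, and $I_1$ and $I_2$ are the first and second halves of the cells.

**Two Districts.** In problem $P^D$, the districts are $I_1$ and $I_2$ and all weights equal $1$. It models two school districts assembled from census blocks. Always returning $(\frac12,\frac12)$ has worst-case unfairness $1$. An optimal unfairness close to $1$ thus means that the release is useless in the worst case.

**Title I.** In problem $P^F$, every cell is a district, so $P^F_i(x)=a_ix_i/\sum_ja_jx_j$. This is the formula studied by Zhu et al. The weights are $1$ on $I_1$ and $A>1$ on $I_2$.

**Proposition 1.** Under either noise, and for every allocation problem, $\mathrm{PoS}(\tilde x)$ has unfairness at most $32A\sqrt n/N$. The uncorrected allocation $P(y)$ has unfairness at most $23An/N$. Moreover, $\alpha_{\rm raw}(P^D)\ge1-N/\sqrt n$.

The two upper bounds differ by a factor of order $\sqrt n$. The next sections determine how much of this gap a correction can close.

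## 6 Unfairness under Laplace Noise

This section shows that the gap cannot be closed under Laplace noise. The tail of this noise is memoryless. Hence, a count $x_i\le\theta$ enters the law of $\tilde x_i\vee\theta$ only through the factor $e^{x_i/\lambda}$, and the average of this factor does not determine the average count. The next lemma exploits this fact while keeping the total fixed.

**Lemma 4.** Let $0<d<m/2$ and
$$\rho=\frac{\sinh((m/2-d)/\lambda)}{\sinh(m/(2\lambda))}.$$
Let $X=d$ with probability $1/(1+\rho)$, and $X=m$ otherwise. Add independent Laplace noise to the pair $(X,m-X)$ and censor both coordinates from below at $m$. The law of the resulting pair is invariant under exchanging its coordinates. However,
$$\mathbb E[m-X]-\mathbb E[X]=\gamma m,\qquad\text{where }\gamma=\frac{1-2d/m-\rho}{1+\rho}>0.$$

**Example 1.** Let $\lambda=d=10$ and $m=40$. The two counts are $(10,30)$ with probability about $0.755$ and $(40,0)$ otherwise. Their means are about $17.3$ and $22.7$. Yet noisy values above $40$ carry no information about which cell is which.

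**Theorem 1.** Let the noise be Laplace and let $P$ be $P^D$ or $P^F$. There are $c>0$ and $n_0$, depending only on $A$, such that for all $n,N\ge n_0$,
$$c\min\{1,n/N\}-2e^{-cn}\ \le\ \alpha_{\rm proj}(P)\ \le\ 23A\min\{1,n/N\}.$$
If $N\to\infty$ and $N/n\to0$, then $\alpha_{\rm proj}(P^D)\to1$. When $C$ is an integer and $\lambda\ge1$, the lower bounds hold even if only integer datasets are allowed.

*Proof Sketch.* Place independent copies of the pair from Lemma 4 across $I_1$ and $I_2$, in one orientation or the other. The noise in the empty cells pushes $\tau$ above $m$, except with exponentially small probability. Lemma 2 then applies with $Q_1=Q_2$. ∎

For $N=n$, Theorem 1 and Proposition 1 give $\alpha_{\rm proj}(P^F)=\Omega(1)$ and $\alpha_{\rm raw}(P^F)=O(n^{-1/2})$. The guarantee of PoS therefore cannot be recovered from the projected release.

## 7 Mechanisms for Gaussian Noise

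A Gaussian tail depends analytically on the mean, so values above the threshold do carry information about counts below it. The question is how much noise the extrapolation adds. The answer involves
$$\beta^*=\frac{\pi^2}{\pi^2+2}=0.8315\ldots$$

Both bounds come from one analytic function. Put $\kappa(v)=\frac12\min\{v^2,1\}$ and
$$q(z)=\frac{z+(1+z^2)\arctan z}{\pi}-\frac{z^2}{2}.$$

**Lemma 5.** The function $q$ is analytic on $\{\operatorname{Re}z>0\}\cup\{|z|<1\}$, with $q(0)=0$ and $q'(0)=2/\pi$. It extends continuously from the right to the imaginary axis. For $r\ge0$ and real $v$,
$$0\le\operatorname{Re}q(r+iv)\le\tfrac12,\qquad \operatorname{Re}q(iv)=\kappa(v),\qquad \operatorname{Re}q(r+iv)\le\kappa(v)+\frac{2r}{\pi}.$$

The next two lemmas take $\sigma=1$. Informally, they say that amplifying the noise by $e^{W^2/2}$ allows one to see a distance $2W/\pi$ below the threshold, and no further.

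**Lemma 6.** Let $W\ge1$, $0<h\le\min\{1,\pi/W\}$, and $\theta\ge2W/\pi+5$. Suppose that
$$\delta=\sqrt W\exp\big(-\tfrac12(\theta-2W/\pi-4)^2\big)$$
is smaller than a suitable absolute constant. Then there are $b\in[1,2]$ and distributions $\mu_+,\mu_-$ on $h\mathbb Z_{\ge0}$ with means $b+O(\delta)$ and $O(\delta)$ and with variances $O(1)$, for which the following holds. If $X\sim\mu_\pm$ and $Z$ is an independent standard normal, the two laws of $(X+Z)\vee\theta$ have $\chi^2$-divergence $O(\delta e^{-W^2})$ in both directions. All implied constants are absolute.

**Lemma 7.** Fix $\vartheta\in(0,2/\pi)$ and put $\omega=(2/\pi-\vartheta)/2$. For large $W$, define $f$ by $f(0)=0$ and
$$f'(t)=\frac1{2\pi i}\int_{\operatorname{Re}z=1}e^{W^2q(z)+Wtz}\,(1+z)^{-\omega W^2}\,\frac{dz}{z}.$$
Let $F=f*\varphi$. Then $f$ is real and vanishes on $(-\infty,0]$. There are $K,c>0$, depending only on $\vartheta$, such that
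$$\|f'\|_\infty\le Ke^{W^2/2},\qquad \|F'\|_\infty\le KW^2,\qquad |F'(u)-1|\le Ke^{-cW^2}\ \text{ for }u\ge-\vartheta W.$$

Thus, for thresholds $t\le\vartheta W$, the variable $f((\tilde x_i-t)_+)$ is a nearly unbiased estimate of $x_i$, up to a shift common to all cells. The public total removes this shift, so the mechanism does not need to know $\tau$.

**Definition 3** (Debiased PoS). Fix $\beta_0\in(\beta^*,1)$. Put $W=\sqrt{\beta_0\ln n}$ and $\vartheta=\sqrt{2(1-\beta_0)/\beta_0}$. The condition $\beta_0>\beta^*$ is equivalent to $\vartheta<2/\pi$. With $f$ from Lemma 7, the mechanism returns $\mathrm{PoS}(\hat x)$, where
$$\hat x_i=\sigma f(y_i/\sigma)+\frac1n\Big(C-\sum_j\sigma f(y_j/\sigma)\Big).$$

**Theorem 2.** Let the noise be Gaussian.

(a) If $0<\beta<\beta^*$ and $N=n^{\beta+o(1)}$, then
$$\alpha_{\rm proj}(P^D)\to1\qquad\text{and}\qquad\liminf\alpha_{\rm proj}(P^F)\ge\frac{\sqrt A-1}{2(\sqrt A+1)}.$$
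When $C$ is an integer and $\sigma\ge\sqrt{\ln n}/\pi$, this holds even if only integer datasets are allowed.

(b) If $\beta^*<\beta_0<\min\{\beta,1\}$, there are $c>0$ and $n_0$, depending only on $\beta$, $\beta_0$, and $A$, with the following property. For $n\ge n_0$ and $N\ge n^\beta$, debiased PoS has unfairness at most $n^{-c}$ for every allocation problem and every dataset.

*Proof Sketch.* Take $\sigma=1$. On the hard datasets, the threshold is about $\sqrt{2\ln(n/N)}$, and about $N$ cells survive it, up to logarithmic factors. Their total noise stays below $N$ if it is amplified by less than $\sqrt N$, which corresponds to $W=\sqrt{\ln N}$. By Lemmas 6 and 7, correction is possible when $2W/\pi$ exceeds the threshold and impossible when it falls short. Equality holds at $N=n^{\beta^*}$. ∎

The calibration of Section 3 satisfies the condition on $\sigma$ in part (a) whenever the privacy failure probability is at most $1/n$.

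## 8 Generalizations

The *cost of privacy* of Tran et al. (2021) is the total budget $B$ times the sum of the absolute values of the negative biases. It equals $\frac B2\|\mathcal B\|_1$ (Zhu et al., 2022, Proposition 3). It is therefore at least $B/2$ times the unfairness, with equality for two districts. All lower bounds above, and all upper bounds for $P^D$, carry over to this metric with the factor $B/2$.

The lower bounds also persist if $\tau$ is published, because Lemma 1 covers $\tau$ as well as $y$. They are nevertheless not forced by the constraints that define $\mathcal K$.

**Proposition 2.** For $\rho>0$, let $y^\rho_i=\rho\ln(1+e^{(\tilde x_i-t)/\rho})$, with $t$ chosen so that $\sum_iy_i^\rho=C$. Then $y^\rho\in\mathcal K$ and $\|y^\rho-y\|_1\le2n\rho\ln2$. Under either noise, and for every allocation problem, some mechanism applied to $y^\rho$ has unfairness at most $32A\sqrt n/N$.

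This release needs high numerical precision. It shows that two feasible releases can have almost identical biases and still differ polynomially in the downstream fairness that they permit.

## 9 Discussion and Conclusion

This paper examined whether a data user can undo the unfairness of a projected release. For Laplace noise and polynomial $N$, the worst-case order of the uncorrected allocation cannot be improved. For Gaussian noise, a correction exists above the exponent $\pi^2/(\pi^2+2)$ and does not exist below it. In both cases there is a polynomial range of population sizes in which raw counts permit fair allocation and projected counts do not. In that range, the recommendation to publish raw counts holds against every downstream mechanism.

The results are asymptotic and worst-case, the constants are not optimized, and the hard datasets have many empty cells. They concern a single projection of continuous noise, and do not cover multi-level releases with separately measured district totals. The Gaussian threshold for integer counts with $\sigma<\sqrt{\ln n}/\pi$ remains open: Theorem 2(b) applies there, but a smaller exponent may suffice.

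## A Missing Proofs

The positive constants $K$ and $c$ may change from line to line. From here on, $\delta$ denotes a small number unrelated to the privacy parameter.

### A.1 Projection-related Results

**Proof of Lemma 1.** The formula for $y$ follows from the optimality conditions of the projection; see Lemma 2 of Zhu et al. (2022). The function $t\mapsto\sum_i(\tilde x_i-t)_+$ is continuous and is strictly decreasing where it is positive. It is at least $C$ at $\min_i\eta_i$ and at most $C$ at $\max_i\eta_i$. This gives uniqueness, the bound on $|\tau|$, and the claim $\tau\ge\theta$. Finally, $(\tilde x_i\vee\theta-t)_+=(\tilde x_i-t)_+$ for all $t\ge\theta$. ∎

**Proof of Lemma 2.** Couple the two censored vectors so that they differ with probability $\mathrm{TV}(Q_1,Q_2)$. If they agree and $\sum_i(\tilde x_i-\theta)_+\ge C$, then the two releases agree by Lemma 1.

Since $\psi_1\in[0,1]$, the averages of $\mathcal B_1$ under $\Pi_1$ and $\Pi_2$ differ by at least $\Gamma$. Hence $\sup|\mathcal B_1|\ge\Gamma/2$. The biases sum to zero, so the unfairness is at least $|\mathcal B_1|$, and it equals $2|\mathcal B_1|$ when $J=2$. ∎

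**Proof of Lemma 3.** It suffices to show that $\|\mathrm{PoS}(\hat x)-P(x)\|_\infty\le8\,\mathrm{err}/C$. This is trivial if $\mathrm{err}\ge C/2$. Otherwise, $\sum_ia_i\hat x_i\ge C/2$, and
$$|P_j(\hat x)-P_j(x)|\le\frac{\mathrm{err}+P_j(x)\,\mathrm{err}}{C/2}\le\frac{4\,\mathrm{err}}C.$$
Apply Lemma 1 to the probability simplex. The projection subtracts a number of absolute value at most $4\,\mathrm{err}/C$ and then clips at zero. Clipping cannot increase the distance to $P_j(x)\ge0$. ∎

**Proof of Proposition 1.** Normalize the noise scale to $1$, so that $C=N$ and $\operatorname{Var}\eta_i\le2$. Summing variances over the districts and the total gives $\mathbb E\,\mathrm{err}(\tilde x)^2\le4A^2n$.

Projections are non-expansive, so $\mathrm{err}(y)\le A\sqrt n\,\|\eta\|_2$, whose mean is at most $\sqrt2An$. Since $\mathrm{PoS}(y)=P(y)$, Lemma 3 gives both upper bounds.

For the lower bound, spread the population evenly over $I_1$ or evenly over $I_2$. Under either noise, a shift by $u$ has Kullback–Leibler divergence at most $u^2/2$. The two raw releases thus have divergence at most $2N^2/n$. By Pinsker's inequality, their total variation distance is at most $N/\sqrt n$. Conclude as in Lemma 2. ∎

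**Proof of Proposition 2.** For all $u$,
$$u_+\le\rho\ln(1+e^{u/\rho})\le u_++\rho\ln2.$$
The first inequality gives $t\ge\tau$. The second then gives $y_i^\rho\le y_i+\rho\ln2$. The two vectors have equal sums, which proves the $\ell_1$ bound.

Each $y_i^\rho$ determines $\tilde x_i-t$. Shifting these values to have sum $C$ yields $\hat x=x+\eta-\bar\eta\mathbf 1$, where $\bar\eta$ is the mean noise. Centering does not increase the variance of any linear function of $\eta$. The first bound of Proposition 1 therefore applies to $\mathrm{PoS}(\hat x)$. ∎

### A.2 Laplace Noise

**Proof of Lemma 4.** For $u\le m$, the law of $(u+\eta_1)\vee m$ is $\mathbf e+e^{u/\lambda}\nu$. Here $\mathbf e$ is the point mass at $m$, and
$$\nu=\tfrac12e^{-m/\lambda}(\mathbf f-\mathbf e),$$
where $\mathbf f$ is the law of $m$ plus an exponential variable of mean $\lambda$. The censored pair therefore has law
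$$\mathbf e\otimes\mathbf e+\mathbb E[e^{X/\lambda}]\,\nu\otimes\mathbf e+\mathbb E[e^{(m-X)/\lambda}]\,\mathbf e\otimes\nu+e^{m/\lambda}\,\nu\otimes\nu.$$
The choice of $\rho$ gives $\mathbb E\sinh((X-m/2)/\lambda)=0$, so the two middle coefficients are equal. The formula for $\gamma$ follows from $\mathbb EX=(d+\rho m)/(1+\rho)$. Strict convexity of $\sinh$ on $[0,\infty)$ gives $\rho<1-2d/m$. ∎

**Proof of Theorem 1.** The upper bound follows from Proposition 1, since unfairness never exceeds $2$. For the lower bounds, rescale if necessary so that $C$ is an integer and $\lambda\ge1$.

*The priors.* Take integers $d$ and $m$ as in Lemma 4, with $m\ge\lambda$. Put
$$p=\Pr[\eta_1\ge m+\lambda]=\tfrac12e^{-m/\lambda-1}.$$
Let $k$ be an integer with
$$km\le C\qquad\text{and}\qquad(k+1)m\le\lambda np/4.\tag{1}$$
In particular, $k<n/2$. Choose $k$ disjoint pairs, each made of a cell of $I_1\setminus\{1\}$ and a cell of $I_2$. Let $X_1,\dots,X_k$ be independent copies of $X$.

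Under $\Pi_1$, pair $j$ holds $(m-X_j,X_j)$. Under $\Pi_2$, it holds $(X_j,m-X_j)$. Cell $1$ holds $C-km$, and all other cells are empty. These are integer datasets in $\mathcal K$. With $\theta=m$, Lemma 4 gives $Q_1=Q_2$.

*The threshold.* By the Chernoff bound, at least $np/3$ indices $i\ge2$ have $\eta_i\ge m+\lambda$, except with probability $e^{-np/12}$. Also, $\eta_1\ge-\lambda np/12$, except with probability $e^{-np/12}$. When both events hold, (1) gives
$$\sum_i(\tilde x_i-m)_+\ge C-(k+1)m-\frac{\lambda np}{12}+\frac{\lambda np}3\ge C.$$
Lemma 2 now yields
$$\alpha_{\rm proj}(P^D)\ge\gamma km/C-2e^{-np/12}.\tag{2}$$

*The order of growth.* Take $d=\lceil\lambda\rceil$ and $m=4d\le8\lambda$. Then $\rho=1/(2\cosh(d/\lambda))$, $\gamma>1/8$, and $p\ge e^{-9}/2$. Put
$$k=\big\lfloor\min\{C/2,\ \lambda np/8\}/m\big\rfloor.$$
For large $n$ and $N$, condition (1) holds, $k\ge c\min\{n,N\}$, and $km/C\ge c\min\{1,n/N\}$. Inequality (2) proves the bound for $P^D$.

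For $P^F$, put $S=\sum_jX_j$ and use the same $X_j$ in both priors. The two shares of cell $1$ differ by
$$\frac{(C-km)(A-1)(km-2S)}{\big(C+(A-1)S\big)\big(C+(A-1)(km-S)\big)}.$$
By Hoeffding's inequality, $km-2S\ge\gamma km/2$, except with probability $e^{-k\gamma^2/8}$. On that event, the difference is at least $(A-1)\gamma km/(4A^2C)$. It is always at least $-(A-1)km/C$. For $k$ large in terms of $A$, its mean is therefore at least $ckm/C$. Lemma 2 completes this case.

*The limit.* Fix $\delta\in(0,1/3)$, and take
$$d=\lceil\lambda\ln(1/\delta)\rceil,\qquad m=\lceil1/\delta\rceil d,\qquad k=\lfloor C/m\rfloor.$$
Then $\rho\le e^{-d/\lambda}\le\delta$, so $\gamma\ge1-4\delta$. The ratio $m/\lambda$ is bounded in terms of $\delta$.

If $N\to\infty$ and $N/n\to0$, then (1) eventually holds and $km/C\to1$. By (2), $\liminf\alpha_{\rm proj}(P^D)\ge1-4\delta$. Now let $\delta\to0$, and recall that $\alpha_{\rm proj}(P^D)\le1$. ∎

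### A.3 Auxiliary Lemmas for Gaussian Noise

**Proof of Lemma 5.** Analyticity and the values at $0$ follow from the formula. The factor $1+z^2$ cancels the logarithmic singularities of $\arctan$ at $\pm i$, which gives the continuous extension.

For real $z>0$, direct integration gives
$$q(z)=\frac1\pi\int_{\mathbb R}\kappa(t)\frac{z}{z^2+t^2}\,dt.$$
The identity extends analytically to $\operatorname{Re}z>0$. Since $\kappa$ is even, taking real parts gives the Poisson integral
$$\operatorname{Re}q(r+iv)=\frac1\pi\int_{\mathbb R}\frac{\kappa(v+t)+\kappa(v-t)}2\cdot\frac{r}{r^2+t^2}\,dt.$$
This proves the first two relations. Concavity of $u\mapsto\min\{u,1\}$ gives
$$\frac{\kappa(v+t)+\kappa(v-t)}2\le\tfrac12\min\{v^2+t^2,1\}\le\kappa(v)+\kappa(t).$$
The last relation follows because $\int_{\mathbb R}\kappa(t)\,t^{-2}\,dt=2$. ∎

**Proof of Lemma 6.** Put $\Lambda=2W/\pi$, $m(\xi)=\frac12\min\{\xi^2,W^2\}$, and $O(s)=\exp(W^2q(s/W))$. By Lemma 5, for $r\ge0$,
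$$|O(i\xi)|=e^{m(\xi)},\qquad1\le|O(r+i\xi)|\le e^{m(\xi)+\Lambda r}.$$
Fix $b\in[1,2]\cap h\mathbb Z$. For a real function $g\in L^2$ supported on $[\theta,\infty)$, define
$$G=g*\varphi,\qquad\hat g(s)=\int g(t)e^{-st}dt,\qquad S^2=\frac1{2\pi}\int|\hat g(i\xi)|^2e^{-2m(\xi)}d\xi.$$
On the imaginary axis, $\hat g$ is the $L^2$ Fourier transform.

*Step 1: $G$ is small far below $\theta$.* By the Paley–Wiener theorem, $e^{\theta s}\hat g(s)$ belongs to the Hardy space $H^2$ of the right half-plane. So does $H(s)=e^{\theta s}\hat g(s)/O(s)$, because $|O|\ge1$. The $L^2$ norm of an $H^2$ function on a vertical line is at most its norm on the boundary. Hence
$$\frac1{2\pi}\int|H(r+i\xi)|^2d\xi\le S^2\qquad(r>0).$$
Writing $s=r+i\xi$, Fourier inversion for $\varphi$ and Fubini's theorem give
$$G(u)=\frac1{2\pi}\int H(s)\,O(s)\,e^{s(u-\theta)+s^2/2}\,d\xi.$$
For $u<\theta-\Lambda$, take $r=\theta-\Lambda-u$. Since $\int e^{2m(\xi)-\xi^2}d\xi\le2W+1/W\le2\pi W$, the Cauchy–Schwarz inequality gives
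$$|G(u)|\le\sqrt W\,S\,e^{-(\theta-\Lambda-u)^2/2}.$$
It follows, comparing the sum with an integral for the second bound, that
$$|G(u)|\le\delta S\ \text{ for }u\le4,\qquad h\sum_{u\in h\mathbb Z,\ u<b}G(u)^2\le\delta^2S^2.\tag{3}$$

*Step 2: lattice values control $S$.* Write $\|G\|_h^2=h\sum_{u\in h\mathbb Z}G(u)^2$. Split $G=G_0+G_1$ into the frequencies $|\xi|\le W$ and $|\xi|>W$. The definition of $S$ gives
$$S\le\|G_0\|_2+e^{-W^2/2}\|g\|_2.$$
Since $W\le\pi/h$, the sampling theorem gives $\|G_0\|_2=\|G_0\|_h$.

For $G_1$, sum the inequality $hG_1(u)^2\le2\int_u^{u+h}(G_1^2+h^2G_1'^2)$ over the lattice. This gives
$$\|G_1\|_h^2\le2\sup_{|\xi|\ge W}(1+h^2\xi^2)e^{-\xi^2}\,\|g\|_2^2\le2(1+\pi^2)e^{-W^2}\|g\|_2^2.$$
Therefore $S\le\|G\|_h+6e^{-W^2/2}\|g\|_2$.

By (3), the lattice points below $b$ contribute at most $\delta S\le S/2$ to the right side. Absorb this term and use (3) again. For $v\in\{b,2b\}$, the result is
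$$|G(v)|\le13\,\delta\Big(h\sum_{u\in h\mathbb Z,\ u\ge b}G(u)^2+e^{-W^2}\|g\|_2^2\Big)^{1/2}.\tag{4}$$

*Step 3: duality.* The square root in (4) is the norm of a linear image of $g$ in $\ell^2\oplus L^2[\theta,\infty)$. By the Riesz representation theorem, there are coefficients $w(u)$ and a function $R$ with
$$h\sum_{u\ge b}w(u)^2+e^{W^2}\|R\|_2^2\le169\,\delta^2$$
such that $G(v)=h\sum_{u\ge b}w(u)G(u)+\int Rg$ for every $g$. Equivalently,
$$\varphi(t-v)-h\sum_{u\ge b}w(u)\varphi(t-u)=R(t)\qquad\text{for almost every }t\ge\theta.$$

Multiply by $e^{-bt+bv-b^2/2}$ and use the identity $e^{-bt}\varphi(t-u)=e^{-bu+b^2/2}\varphi(t-(u-b))$. The left side becomes $\zeta_v*\varphi(t)$, where
$$\zeta_v=\mathbf e_{v-b}-h\sum_{u\ge b}w(u)e^{-b(u-v)}\,\mathbf e_{u-b}$$
and $\mathbf e_u$ is the point mass at $u$. This signed measure is supported on $h\mathbb Z_{\ge0}$. Since $1\le b\le2$, the Cauchy–Schwarz inequality and the bound on $R$ give
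$$\int e^{u/2}\,d|\zeta_v-\mathbf e_{v-b}|\le K\delta,\qquad\int_\theta^\infty(\zeta_v*\varphi)^2e^t\,dt\le K\delta^2e^{-W^2}.$$
In particular, $\zeta_v(\mathbb R)=1+O(\delta)$. Put
$$\zeta=\frac{\zeta_{2b}}{\zeta_{2b}(\mathbb R)}-\frac{\zeta_b}{\zeta_b(\mathbb R)}.$$
Then $\zeta(\mathbb R)=0$, and
$$\int e^{u/2}\,d|\zeta-(\mathbf e_b-\mathbf e_0)|\le K\delta,\qquad\int_\theta^\infty(\zeta*\varphi)^2e^t\,dt\le K\delta^2e^{-W^2}.\tag{5}$$

*Step 4: the distributions.* Let $\mu_0$ put mass $(1-e^{-b})e^{-jb}$ at $jb$ for each integer $j\ge0$. Then $\mu_0*\varphi(t)\ge ce^{-t}$ for $t\ge0$.

Let $\zeta^+$ and $\zeta^-$ be the positive and negative parts of $\zeta$. They have the same mass, which is $1+O(\delta)$. Define $\mu_\pm$ by normalizing $\zeta^\pm+\delta\mu_0$. The first bound in (5) gives the stated means and variances.

On $(\theta,\infty)$, both censored laws have density at least $c\delta e^{-t}$, and the densities differ by at most $K|\zeta*\varphi|$. By (5), this region contributes at most $K\delta e^{-W^2}$ to either divergence.

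Both laws have an atom of mass at least $1/4$ at $\theta$. Since $\zeta(\mathbb R)=0$, the atoms differ by at most $K|\int_\theta^\infty\zeta*\varphi|$. By Cauchy–Schwarz and (5), the square of this difference is at most $K\delta^2e^{-W^2}$. ∎

**Proof of Lemma 7.** Assume $W\ge1$ and $\omega W^2\ge2$. By Lemma 5, the integral converges absolutely and can be taken over any line $\operatorname{Re}z=r>0$. It is continuous in $t$, and it is real by conjugate symmetry. For $t\le0$, letting $r\to\infty$ shows that $f'(t)=0$.

Since $\mathbb Ee^{WzZ}=e^{W^2z^2/2}$ for a standard normal $Z$, Fubini's theorem gives
$$f'*\varphi(u)=\frac1{2\pi i}\int_{\operatorname{Re}z=r}e^{W^2(q(z)+z^2/2)+Wuz}\,(1+z)^{-\omega W^2}\frac{dz}z.\tag{6}$$

*The contour.* Define
$$\Psi(z)=q(z)+z^2/2-\omega\log(1+z)-\vartheta z.$$
Then $\Psi(0)=0$ and $\Psi'(0)=\omega>0$. Choose $r_0\le1/2$, depending only on $\vartheta$, so that on $|z|\le r_0$,
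$$\operatorname{Re}\Psi'(z)>0\qquad\text{and}\qquad|q(z)-\omega\log(1+z)|\le\tfrac12.$$
Let $\mathcal C$ run up the imaginary axis, passing around $0$ along the left half of the circle $|z|=r_0$. Moving either integral to $\mathcal C$ picks up the residue $1$ at the origin.

*The bound on $f'$.* For $t\ge0$, the integrand defining $f'$ is at most $e^{W^2/2}/r_0$ in absolute value on the half-circle. On the two rays it is at most $e^{W^2/2}/(|v|(1+v^2))$, where $z=iv$. Hence $|f'|\le Ke^{W^2/2}$. In particular, $F$ is well defined and $F'=f'*\varphi$.

*The bound on $F'-1$.* On the imaginary axis, Lemma 5 gives
$$\operatorname{Re}\Psi(iv)\le-\frac\omega2\ln(1+v^2).$$
Inside the disc, $\operatorname{Re}\Psi$ strictly decreases as $z$ moves left. It is therefore negative on the closed half-circle, and by compactness it is at most $-c$ there.

If $u\ge-\vartheta W$ and $\operatorname{Re}z\le0$, then $|e^{Wuz}|\le|e^{-W^2\vartheta z}|$. Consequently,
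$$|F'(u)-1|\le\frac1{2\pi}\int_{\mathcal C}e^{W^2\operatorname{Re}\Psi(z)}\frac{|dz|}{|z|}\le Ke^{-cW^2}.$$

*The bound on $F'$.* Only $u\le0$ remains. Take $r=W^{-2}$ in (6). Lemma 5 gives $\operatorname{Re}(q(z)+z^2/2)\le2r$ on this line. Therefore
$$|F'(u)|\le K\int\frac{dv}{(1+v^2)\sqrt{r^2+v^2}}\le KW^2.\qquad∎$$

### A.4 Proof of Theorem 2

**Part (a).** Rescale if necessary so that $C$ is an integer and $\sigma\ge\sqrt{\ln n}/\pi$. Then measure all counts in units of $\sigma$. The noise is now standard normal, and integer datasets are those with entries in $h\mathbb Z_{\ge0}$, where $h=1/\sigma$. Their total is $N\in h\mathbb Z$.

*The parameters.* Put $W=\sqrt{\ln N}$, and define $\theta$ by $n\Phi(-\theta-1)=2N$. Then
$$\theta^2=(2(1-\beta)+o(1))\ln n,\qquad(2W/\pi)^2=(4\beta/\pi^2+o(1))\ln n.$$
Since $\beta<\beta^*$, it follows that $\theta-2W/\pi\ge c\sqrt{\ln n}$. Lemma 6 applies for large $n$, with $\delta\le n^{-c}$.

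The number of indices with $\eta_i\ge\theta+1$ is binomial with mean $2N$. Hence, uniformly over $x\in\mathcal K$,
$$\Pr\Big[\sum_i(\tilde x_i-\theta)_+<N\Big]=o(1).\tag{7}$$

*The priors.* Fix $p\in[0,1)$. Cell $1$ holds $x_1=h\lfloor pN/h\rfloor$. Put $M=N^{0.55}$, and note that $M^2/n\to0$ because $1.1\beta^*<1$. Let $\bar\mu$ be the sum of the means of $\mu_+$ and $\mu_-$, and put
$$k=\lfloor(N-x_1-M)/\bar\mu\rfloor\le2N.$$
Designate $k$ *active* cells in $I_1\setminus\{1\}$ and $k$ active cells in $I_2$. Designate $n'=\lfloor n/4\rfloor$ further cells, other than cell $1$, as *reserve* cells. The remaining cells are empty.

Under $\Pi_1$, the active counts are independent, with law $\mu_+$ in $I_1$ and law $\mu_-$ in $I_2$. Under $\Pi_2$, the two laws are exchanged.

Let $U\in h\mathbb Z$ be $N-x_1$ minus the sum of the active counts. It has mean $M+O(1)$ and variance $O(N)$. By Chebyshev's inequality, $0\le U\le2M$ with probability $1-o(1)$.

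On that event, distribute $U$ over the reserve cells. Each receives $h\lfloor U/(hn')\rfloor$. The remaining $l<n'$ units of size $h$ go to a uniformly random set of $l$ reserve cells. Off that event, replace the whole dataset by a fixed integer dataset. Both priors are then supported on integer datasets in $\mathcal K$.

*The reserve cells are invisible.* Fix $U\in[0,2M]$. The equal shares shift the noise by a vector of norm at most $U/\sqrt{n'}=o(1)$.

For the random set, let $L$ and $L'$ be independent uniform sets of size $l$. The $\chi^2$-divergence of the corresponding Gaussian mixture from pure noise is $\mathbb Ee^{h^2|L\cap L'|}-1$. The mean of a convex function of a hypergeometric variable is at most its mean for the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Since $h\le1$ and $hl\le U$,
$$\mathbb Ee^{h^2|L\cap L'|}\le\Big(1+\frac l{n'}(e^{h^2}-1)\Big)^l\le e^{2U^2/n'}=1+o(1).$$
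By the triangle inequality, the noisy reserve cells are within total variation $o(1)$ of pure noise, uniformly in $U$.

*The releases are indistinguishable.* It follows that each $Q_j$ is within total variation $o(1)$ of a product law in which the reserve cells contain censored pure noise. The two product laws differ only in the $2k$ active cells. By Lemma 6, their Kullback–Leibler divergence is at most $2k\cdot K\delta/N=o(1)$. Hence $\mathrm{TV}(Q_1,Q_2)=o(1)$.

*The allocations differ.* The cells with law $\mu_-$ hold $O(\delta N)$ in expectation, and the reserve cells hold at most $2M$. The fraction of the population in $I_2$ therefore tends in probability to $0$ under $\Pi_1$ and to $1-p$ under $\Pi_2$.

For $P^D$, take $p=0$. Lemma 2 and (7) give $\alpha_{\rm proj}(P^D)\ge1-o(1)$.

For $P^F$, the share of cell $1$ tends to $p$ under $\Pi_1$ and to $p/(p+A(1-p))$ under $\Pi_2$. For $p=\sqrt A/(\sqrt A+1)$, these limits differ by $(\sqrt A-1)/(\sqrt A+1)$. Lemma 2 and (7) give the claim. ∎

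**Part (b).** Take $\sigma=1$, so that $C=N$. Fix $x\in\mathcal K$ and an allocation problem. All constants below are independent of these choices and of $N\ge n^\beta$. Put
$$T=2\sqrt{\ln n},\qquad\theta=\vartheta W=\sqrt{2(1-\beta_0)\ln n},\qquad\ell(u)=\mathbb E(u+Z)_+,$$
where $Z$ is standard normal. Then $\ell'=\Phi$, and $\ell(-u)\le\varphi(u)$ for $u\ge0$.

*Step 1: few cells survive.* Let $t_*$ solve $\sum_i\ell(x_i-t_*)=2N$, and put $t_0=\max\{t_*,-T\}$. Since $\sum_i\ell(x_i-T)\le N+n\varphi(T)<2N$, one has $t_0<T$.

The standard bound $\varphi(u)/\Phi(u)\le K(1+(-u)_+)$ shows that, for $u\ge-T$,
$$\ell(u)\ge\Phi(u-1/T)/T\ge c\,\Phi(u)/T.$$
Therefore
$$\sum_i\Phi(x_i-t_0)\le KTN.\tag{8}$$

*Step 2: concentration, uniformly in the threshold.* Let $g$ be $L$-Lipschitz and zero on $(-\infty,0]$. For $w\in\mathbb R^n$, put
$$Y(t)=\sum_iw_i\big(g(\tilde x_i-t)-\mathbb Eg(\tilde x_i-t)\big).$$
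For $t\ge t_0$, one has $\mathbb Eg'(\tilde x_i-t)^2\le L^2\Phi(x_i-t_0)$. This bounds the variance of $g'(\tilde x_i-t)$. By the Gaussian Poincaré inequality, it also bounds the variance of $g(\tilde x_i-t)$.

Now $\sup_{[t_0,T]}|Y|\le|Y(t_0)|+\int_{t_0}^T|Y'|$. Minkowski's inequality gives
$$\mathbb E\sup_{[t_0,T]}Y^2\le(1+2T)^2L^2\sum_iw_i^2\,\Phi(x_i-t_0).\tag{9}$$

Let $\mathcal W$ consist of the all-ones vector and the vectors $(a_i\mathbf 1_{i\in D})_i$ for $D\in\{D_1,\dots,D_J,[n]\}$. The districts are disjoint, so $\sum_{w\in\mathcal W}w_i^2\le3A^2$ for every $i$.

Apply (9) to $g(u)=u_+$ with $w=\mathbf 1$. Apply it also to $g=f$, for which $L^2\le Kn^{\beta_0}$, and sum over $w\in\mathcal W$. By (8) and Markov's inequality, with probability at least $1-n^{-c}$ the following bounds hold for all $t\in[t_0,T]$ and all $w\in\mathcal W$:
$$\Big|\sum_i\big((\tilde x_i-t)_+-\ell(x_i-t)\big)\Big|\le N^{2/3},\tag{10}$$
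$$\Big|\sum_iw_i\big(f(\tilde x_i-t)-F(x_i-t)\big)\Big|\le Nn^{-(\beta-\beta_0)/4}.\tag{11}$$

Also, $\|\eta\|_\infty\le T$ with probability at least $1-1/n$. Assume from now on that all these events hold.

Lemma 1 gives $|\tau|\le T$. If $t_0=t_*$, then (10) gives $\sum_i(\tilde x_i-t_0)_+>N$, so $\tau>t_0$. In every case $\tau\in[t_0,T]$, and (10) and (11) hold at $t=\tau$.

*Step 3: the systematic error.* Put
$$\rho_i=F(x_i-\tau)-F(-\tau)-x_i=\int_0^{x_i}\big(F'(u-\tau)-1\big)\,du.$$
By Lemma 7,
$$|\rho_i|\le Kn^{-c}x_i+K(\ln n)\min\{x_i,(\tau-\theta)_+\}.$$
The second term vanishes unless $\tau>\theta$. In that case, since $\Phi\le\frac12$ on the negative axis,
$$\ell(x_i-\tau)=\ell(-\tau)+\int_0^{x_i}\Phi(u-\tau)\,du\le\ell(-\theta)+x_i-\tfrac12\min\{x_i,\tau\}.$$
Sum over $i$, and use (10) together with $\sum_i(\tilde x_i-\tau)_+=\sum_ix_i=N$. This gives
$$\tfrac12\sum_i\min\{x_i,\tau\}\le n\ell(-\theta)+N^{2/3}\le n^{\beta_0}+N^{2/3}.$$
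Since $N\ge n^\beta$ and $\beta>\beta_0$, both cases yield $\sum_i|\rho_i|\le Nn^{-c}$.

*Step 4: conclusion.* Since $f$ vanishes on the negative axis, $f(y_i)=f(\tilde x_i-\tau)$. Let $w\in\mathcal W$ have mean $\bar w\in[0,A]$. Definition 3 and the identity $\sum_i(w_i-\bar w)=0$ give
$$\sum_iw_i(\hat x_i-x_i)=\sum_i(w_i-\bar w)\big(f(\tilde x_i-\tau)-F(x_i-\tau)\big)+\sum_i(w_i-\bar w)\rho_i.$$
The first sum is bounded by (11), applied to $w$ and to $\mathbf 1$. The second is bounded by Step 3.

Thus $\mathrm{err}(\hat x)\le KNn^{-c}$ with probability at least $1-Kn^{-c}$. By Lemma 3, the unfairness is at most $Kn^{-c}$. Decreasing $c$ absorbs $K$ for large $n$. ∎
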